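\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sfh}{\mathsf{H}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A Short Proof of the Yi--Ortega Excitation Conditions for DREM Estimators Using LTI Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Yi and Ortega on dynamic regressor extension and mixing (DREM). A bounded regressor $\phi(t)\in\R^q$ is passed through stable first-order LTI filters, initially at rest, and mixed into a scalar regressor $\Delta_N$. If $\phi$ is \emph{interval exciting}, then $\Delta_N$ is positive from the end of the excitation interval onwards, for all complex filter parameters outside a null set that depends on $\phi$. If the first $q$ derivatives of $\phi$ are continuous and bounded, and its Wronskian reaches a fixed positive magnitude in every window of a fixed length, then $\Delta_N$ is \emph{persistently exciting} for \emph{every} choice of distinct filter parameters. The original proof invokes two injectivity theorems for nonlinear Luenberger observers and uses $q+1$ filters. Ours applies two elementary lemmas, both proved here, to a single determinant, and needs only $q$ filters.
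\end{abstract}

\begin{IEEEkeywords}
parameter estimation, persistent excitation, interval excitation, Wronskian
\end{IEEEkeywords}

\section{Introduction}

Suppose that a constant vector $\theta\in\R^q$ is to be estimated online from the linear regression equation (LRE)
\begin{equation}\label{lre}
y(t)=\phi^\top(t)\theta ,
\end{equation}
where $\phi:[0,\infty)\to\R^q$ is bounded and measurable. The error dynamics of the gradient estimator are exponentially stable precisely when $\phi$ is \emph{persistently exciting} (PE) \cite{SB}, meaning that for some $T,\delta>0$
\[
\int_t^{t+T}\phi(s)\phi^\top(s)\,ds\ge\delta I_q,\quad\forall t\ge0 .
\]
A weaker property is \emph{interval excitation} (IE). We call $\phi$ $(t_0,t_c,\mu)$-IE, with $t_0\ge0$ and $t_c,\mu>0$, if
\begin{equation}\label{ie}
\int_{t_0}^{t_0+t_c}\phi(s)\phi^\top(s)\,ds\ge\mu I_q .
\end{equation}

The DREM procedure \cite{ABOP} turns \eqref{lre} into $q$ scalar equations that share one scalar regressor, so its convergence depends on how much of the excitation of $\phi$ this regressor inherits. For linear time-invariant (LTI) filters, Yi and Ortega \cite{YO} gave an answer using the theory of nonlinear observers. Our purpose is to prove their theorem directly, in a somewhat stronger form.

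\emph{Notation.} $\C_{>0}$ is the set of complex numbers with positive real part, and $\mathbf 1:=\col(1,\dots,1)$. We write $A^\top$ for the transpose and $A^\sfh$ for the conjugate transpose. A subset of $\C^n=\R^{2n}$ is \emph{null} if its Lebesgue measure is zero. All intervals have positive length. The Wronskian matrix of a signal $x(t)\in\C^q$ is $x_H:=[\,x\ \ \dot x\ \cdots\ x^{(q-1)}\,]$.

\section{LTI Regressor Extension and DREM}

We first recall the construction and the theorem to be proved.

\subsection{Extended LRE}

Following Lion \cite{L}, apply to \eqref{lre} the $\ell\ge q$ filters $\lambda_i/(p+\lambda_i)$, where $p:=d/dt$. As in \cite{YO}, we take $\lambda_i\in\C_{>0}$ and zero initial conditions. The filtered outputs satisfy $Y=\Phi\theta$, where $\Phi(t)\in\C^{\ell\times q}$ solves
\begin{equation}\label{filter}
\dot\Phi=-\Lambda\Phi+\Lambda\mathbf 1\phi^\top,\qquad
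\Lambda:=\diag(\lambda_1,\dots,\lambda_\ell),
\end{equation}
with $\Phi(0)=0$.

\subsection{DREM estimator}

Multiplying $Y=\Phi\theta$ by $\adj\{\Phi^\sfh\Phi\}\Phi^\sfh$ gives the decoupled equations $\mathcal Y_i=\Delta_N\theta_i$, where
\begin{equation}\label{deln}
\Delta_N:=\det\{\Phi^\sfh\Phi\}.
\end{equation}
The errors of the scalar gradient estimators obey $\dot{\tilde\theta}_i=-\gamma_i\Delta_N^2\tilde\theta_i$ with $\gamma_i>0$, so they decay exponentially when $\Delta_N$ is PE.

For Kreisselmeier's time-varying extension \cite{K}, both PE and IE are known to pass to the scalar regressor \cite{AUKV}. For \eqref{filter} the known result is the following.

\begin{proposition}[{\cite[Proposition 3]{YO}}]\label{old}
Let $\phi$ be given and $\ell=q+1$. For almost all $(\lambda_1,\dots,\lambda_\ell)\in\C_{>0}^\ell$:
\begin{itemize}
\item[\textbf{C1}] If $\phi$ is IE, then $\Delta_N$ is positive on some half-line $[t_\star,\infty)$.
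\item[\textbf{C2}] Let $\phi$ be PE with window $T$, and smooth with bounded derivatives. Suppose there are $\delta_c,L_H>0$ such that every window $[t,t+T)$ contains an interval of length $\delta_c$ on which $\phi_H^\top\phi_H\ge L_H^{-1}I_q$. Then $\Delta_N$ is PE.
\end{itemize}
\end{proposition}

The proof in \cite{YO} regards the filters as a Kazantzis--Kravaris--Luenberger observer. Claim \textbf{C1} is deduced from a local variant of \cite[Theorem 3]{BA}, which rests in turn on a lemma of Coron \cite[Lemma 3.2]{C}. Claim \textbf{C2} is deduced from \cite[Theorem 2]{BA}, on strongly differentially observable systems. We know of no other proof. Among recent papers that use similar filter banks, \cite{YFO} also obtains injectivity from \cite[Theorem 3]{BA}, while \cite{OBPZ} assumes the required rank condition in the general time-varying case.

\section{Two Preliminary Reductions}

First, it is enough to treat $\ell=q$. By the Cauchy--Binet formula, $\Delta_N$ is the sum of the squared moduli of the $q\times q$ minors of $\Phi$, so adding filters can only increase it. Moreover, if $\mathcal S\subset\C^q$ is null, so is $\mathcal S\times\C^{\ell-q}$. In the proof we may therefore take $\Phi$ square, with $\Delta_N=|\det\Phi|^2$.

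Second, an integrating factor removes the filter dynamics. For any solution of \eqref{filter}, whatever its initial condition, the matrix $G(t):=\Lambda^{-1}e^{\Lambda t}\Phi(t)$ satisfies
\begin{equation}\label{rankone}
\dot G=a\,\phi^\top,\qquad a(t):=\col(e^{\lambda_1t},\dots,e^{\lambda_qt}),
\end{equation}
and $G(t)$ is singular exactly when $\Phi(t)$ is.

\section{Main Result}

\begin{proposition}\label{main}
Let $\phi$ be bounded and measurable, let $\ell\ge q$, and define $\Delta_N$ by \eqref{filter} and \eqref{deln}, with $\Phi(0)=0$.
\begin{itemize}
\item[\textbf{P1}] If $\phi$ is $(t_0,t_c,\mu)$-IE, then for all $(\lambda_1,\dots,\lambda_\ell)\in\C_{>0}^\ell$ outside a null set depending on $\phi$,
\[
\Delta_N(t)>0,\quad\forall t\ge t_\star:=t_0+t_c .
\]
\item[\textbf{P2}] Let $\phi$ be of class $C^q$, with $\dot\phi,\dots,\phi^{(q)}$ bounded. Suppose there are $T,c>0$ such that every window $[t,t+T]$, $t\ge0$, contains an instant $\tau$ with
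\begin{equation}\label{wr}
|\det\phi_H(\tau)|\ge c .
\end{equation}
Then $\Delta_N$ is PE for every choice of distinct $\lambda_i\in\C_{>0}$.
\end{itemize}
\end{proposition}

Proposition \ref{old} follows by taking $\ell=q+1$. Indeed, the hypothesis of \textbf{C2} gives \eqref{wr} with $c=L_H^{-q/2}$, and the tuples with a repeated entry form a null set.

\begin{IEEEproof}
Take $\ell=q$. For \textbf{P1} we study $\det G$ as a function of the filter parameters, and for \textbf{P2} as a function of time. Each part uses one lemma, proved in the Appendix.

\emph{Proof of} \textbf{P1}. By \eqref{rankone} and $G(0)=0$, the determinant of $G(t)$ is
\[
f(\lambda,t):=\det[\,F(\lambda_1,t)\ \cdots\ F(\lambda_q,t)\,],
\]
where
\[
F(z,t):=\int_0^te^{zs}\phi(s)\,ds .
\]
The function $f$ is entire in $\lambda\in\C^q$. It and all its $\lambda$-derivatives are polynomials in the integrals $\int_0^ts^ke^{\lambda_is}\phi_j(s)\,ds$, so they are locally Lipschitz in $(\lambda,t)$, because $\phi$ is bounded.

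Fix $t\ge t_\star$, and suppose that $v\in\C^q$ satisfies $v^\top F(z,t)=0$ for all $z$. Taking $z$ imaginary, uniqueness of the Fourier transform gives $v^\top\phi=0$ almost everywhere on $[0,t]$. By \eqref{ie},
\[
\mu|v|^2\le\int_0^t|v^\top\phi(s)|^2ds=0 .
\]
Hence the vectors $F(z,t)$, $z\in\C$, span $\C^q$. Some $q$ of them form a basis, that is, $f(\cdot,t)\not\equiv0$. By Lemma \ref{null}, almost every $\lambda$ satisfies $f(\lambda,t)\ne0$ for all $t\ge t_\star$, which is \textbf{P1}.

\emph{Proof of} \textbf{P2}. If $\Delta_N$ is not PE, there are windows of length $T+1$ over which the integral of $\Delta_N^2$ tends to zero. Hence there are instants $\tau_n$ satisfying \eqref{wr} with
\[
\int_{\tau_n}^{\tau_n+1}|\det\Phi(s)|^4ds\to0 .
\]
Since the filters are stable, $\Phi$ and $\dot\Phi$ are bounded, as are $\phi,\dots,\phi^{(q)}$. By the Arzel\`a--Ascoli theorem, along a subsequence, $\Phi(\tau_n+\cdot)\to\Psi$ uniformly on $[0,1]$ and $\phi(\tau_n+\cdot)\to\psi$ in $C^{q-1}[0,1]$. The limits satisfy
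\[
\det\Psi\equiv0,\qquad|\det\psi_H(0)|\ge c ,
\]
and the pair $(\Psi,\psi)$ solves \eqref{filter}, as one sees from its integral form. As in \eqref{rankone}, the everywhere singular matrix $\Lambda^{-1}e^{\Lambda t}\Psi(t)$ has derivative $a\psi^\top$.

Apply Lemma \ref{dep} on an interval $[0,\varepsilon]$ where $\psi_H$ is nonsingular. It gives a constant $v\ne0$ such that $v^\top\psi\equiv0$ or $v^\top a\equiv0$ on a subinterval. Differentiating $q-1$ times, we get $v^\top\psi_H=0$ or $v^\top a_H=0$ there. The first is excluded by the choice of $\varepsilon$. The second is excluded because $a_H(t)$ is $e^{\Lambda t}$ times the Vandermonde matrix of the distinct numbers $\lambda_i$. This contradiction proves \textbf{P2}.
\end{IEEEproof}

We add some comments on the origin and scope of the arguments.

\begin{remark}
Lemma \ref{null} is a one-equation variant of Coron's lemma. The idea of passing to the first nonvanishing derivative and counting dimensions is taken from \cite{C}, and its combination with Fourier uniqueness from Andrieu and Praly \cite{AP}. The simplification here is to apply these ideas to the determinant. No pair of states has to be distinguished, so time is the only variable to eliminate and $q$ filters suffice. The count then follows from a two-point inequality, which does not even require $\phi$ to be continuous.
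\end{remark}

\begin{remark}
Lemma \ref{dep} is a relative of the classical fact that functions with identically vanishing Wronskian are linearly dependent on a subinterval; see B\^ocher \cite{B}. Taking limits of translates is the standard method of limiting equations \cite{A}. Together they replace the observer theorem behind \textbf{C2}. In the autonomous counterpart of that theorem \cite[Section 2.4]{AP}, the filter parameters are multiplied by a large gain. No such scaling is needed here. On the other hand, compactness gives no explicit excitation level for $\Delta_N$.
\end{remark}

\section{Examples}

Three examples, not used in the proof, show the reach and the limits of Proposition \ref{main}.

First, the regressor $\phi=\col(5\sin t,8\cos t)$ simulated in \cite{YO} has $\det\phi_H\equiv-40$. By \textbf{P2}, $\Delta_N$ is PE for the values $\lambda_i=0.2,\,0.3,\,0.4$ used there, and for any two of them. An almost-everywhere statement in $\C^3$ cannot certify this choice, since the real triples form a null set.

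Second, the null set in \textbf{P1} must depend on $\phi$, and \eqref{wr} cannot be replaced in \textbf{P2} by PE of $\phi$. Let $q=2$ and fix any $\lambda_1,\dots,\lambda_\ell\in\C_{>0}$. Take smooth, real, nonzero, $2$-periodic functions $w_1,w_2$ whose supports in $[0,2]$ lie in $(0,1)$ and $(1,2)$, respectively. With $w:=\col(w_1,w_2)$, put
\[
\phi:=P(p)w,\qquad P(p):=\prod_{i=1}^\ell(p+\lambda_i)(p+\bar\lambda_i).
\]
Neither entry of $\phi$ is identically zero, because a solution of $P(p)w_j=0$ that vanishes near $t=0$ is trivial. The entries are periodic with disjoint supports, so $\phi$ is PE, and hence IE. But the $i$-th row of $\Phi$ is $\lambda_iP_i(p)w^\top$, where $P_i(p):=P(p)/(p+\lambda_i)$ is a polynomial. At each instant one column of $\Phi$ vanishes, so $\Delta_N\equiv0$.

Third, \textbf{P1}, like \textbf{C1}, is a statement about complex parameters. For $\ell=q=1$, $\phi=\sin t$ and any real $\lambda>0$,
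\[
\Phi(t)=\frac{\lambda}{1+\lambda^2}\big(\lambda\sin t-\cos t+e^{-\lambda t}\big)
\]
has arbitrarily large zeros. The null set then contains the whole positive real axis.

\appendix

\begin{lemma}\label{null}
Let $J$ be an interval and $f:\C^q\times J\to\C$. Suppose that $f(\cdot,t)$ is entire and not identically zero for each $t\in J$, and that $f$ and all its $\lambda$-derivatives are locally Lipschitz in $(\lambda,t)$. Then the set of $\lambda$ such that $f(\lambda,t)=0$ for some $t\in J$ is null.
\end{lemma}

\begin{IEEEproof}
At any zero of $f$, some $\lambda$-derivative of $f$ is nonzero. Choosing one of least order, we see that the zero lies in one of the countably many sets
\[
Z=\{(\lambda,t):\ g=0,\ \partial g/\partial\lambda_j\ne0\},
\]
where $g$ is $f$ or one of its $\lambda$-derivatives. Since every open cover of $Z$ has a countable subcover, it suffices to show that each point of $Z$ has a neighborhood in $Z$ whose projection to $\C^q$ is null.

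Write $z:=\lambda_j$, and collect $t$ and the other $\lambda_i$ in $x\in\R^{2q-1}$. Let $d\ne0$ be the value of $\partial g/\partial z$ at the given point. Take a bounded neighborhood $B\times X$ of the point, with $B$ a disc, on which $g$ is $L$-Lipschitz and $|\partial g/\partial z-d|\le|d|/2$. If $(z,x)$ and $(z',x')$ are zeros of $g$ in $B\times X$, integration along the segment from $z'$ to $z$ gives
\begin{align*}
\tfrac12|d|\,|z-z'|&\le|g(z,x)-g(z',x)|\\
&=|g(z',x')-g(z',x)|\le L|x-x'| .
\end{align*}
On these zeros, therefore, $\lambda\in\R^{2q}$ is a Lipschitz function of $x\in\R^{2q-1}$. For every small $r>0$ its range is covered by $O(r^{1-2q})$ balls of radius $O(r)$, of total volume $O(r)$. The range is thus null.
\end{IEEEproof}

\begin{lemma}\label{dep}
Let $J$ be an interval, let $a,b:J\to\C^q$ be continuous, and let $G:J\to\C^{q\times q}$ satisfy
\[
\dot G=ab^\top,\qquad\det G\equiv0 .
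\]
Then there is a constant $v\in\C^q\setminus\{0\}$ such that $v^\top a\equiv0$ or $v^\top b\equiv0$ on some subinterval.
\end{lemma}

\begin{IEEEproof}
Replace $G$ by its smallest leading principal block that is singular throughout $J$, and truncate $a$ and $b$ to match. A vector $v$ found for this block is then padded with zeros. After shrinking $J$, the matrix $A$ obtained by deleting the last row and column of $G$ is invertible on $J$ (or empty). By Cramer's rule, there are $C^1$ vectors $u(t)$ and $v(t)$, each with last entry $1$, such that $u^\top G=0$ and $Gv=0$. Differentiating $Gv=0$ gives
\begin{equation}\label{key}
G\dot v=-a\,(b^\top v),
\end{equation}
and multiplying by $u^\top$ gives
\[
(u^\top a)(b^\top v)=0 .
\]
By continuity, one factor vanishes on a subinterval. Transposing $G$ exchanges the two factors, so we may assume it is $b^\top v$. There \eqref{key} reads $G\dot v=0$. Since the last entry of $\dot v$ is zero and $A$ is invertible, $\dot v=0$. Thus $v$ is the required constant vector.
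\end{IEEEproof}

\end{document}
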